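# Continuous Semigroup Kernels on Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

We characterize the weakly continuous positive definite functions on the semigroup of bounded positive Radon measures over an arbitrary Hausdorff space. This solves a problem left open by Cuturi, Fukumizu and Vert (2005) and removes the growth condition from their integral representation. Up to a constant factor, these functions are the Laplace functionals $\mu\mapsto E\exp\int Z_x\,d\mu(x)$ of random fields that satisfy an exponential moment condition and become $L^1$-continuous at the points of any given compact set after an equivalent change of probability. The law of the field is unique. On Polish spaces, and more generally on K-analytic spaces, one change of probability serves for the whole space. This fails for some subsets of the plane. We also characterize the bounded continuous semigroup kernels on probability measures, and give a criterion for continuity that involves only the function and its first variation.

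**Keywords:** kernels on measures, semigroup theory, integral representation, random fields, Choquet capacity

## 1. Introduction

Texts, images and point clouds can be described by measures on a space $\mathcal X$ of components. Cuturi et al. (2005) proposed to compare two such measures through a semigroup kernel $k(\mu,\mu')=\varphi(\mu+\mu')$, where $\varphi$ is a positive definite (p.d.) function on the semigroup $M_+^b(\mathcal X)$ of bounded positive Radon measures. Weak continuity of $\varphi$ is a natural requirement, since it makes the kernel stable when components are displaced or sampled.

Their integral representation has three parts. Exponentially bounded p.d. functions are mixtures of semicharacters (their Theorem 10, from Berg et al., 1984). The continuous semicharacters are the maps $\rho_f(\mu)=e^{\mu[f]}$ with $f$ bounded and continuous (their Proposition 11). Mixtures of these give continuous p.d. functions (their Corollary 12). They show by an example that this construction misses some continuous p.d. functions, and they pose the full characterization as an open problem.

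To our knowledge, other work does not settle it. Bisgaard and Ressel (1989) represent arbitrary p.d. functions on divisible semigroups, but their theorem is algebraic and does not say which mixtures are continuous. Glöckner (2003) represents p.d. functions on convex sets by measures on the algebraic dual. He also gives sufficient conditions for passing to the topological dual when the set is a cone with interior points, which $M_+^b(\mathcal X)$ lacks for infinite $\mathcal X$. Cuturi (2009) constructs further kernels from variance matrices.

We prove that the continuous p.d. functions with $\varphi(0)=1$ are exactly the functions
$$\varphi(\mu)=E\exp\int_{\mathcal X}Z_x\,d\mu(x)\tag{1}$$
for an explicit class of random fields $Z$. When $\mathcal X$ is Polish, the conditions are the following:

- $x\mapsto Ee^{tZ_x}$ is locally bounded for all $t>0$, and bounded for some $t>0$;
- $x\mapsto Z_x$ is bounded and continuous in $L^1(Q)$ for some probability $Q$ equivalent to the underlying one.

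Continuity of the paths is thus replaced by continuity in mean under another probability. The change of probability cannot be omitted, and $L^1$ cannot be replaced by any $L^p$ with $p>1$.

The closest precedent for the second condition is due to Kardaras and Žitković (2013). They prove that all forward convex combinations of a nonnegative sequence converging in probability have the same limit exactly when the sequence converges in some $L^1(Q)$. This corresponds to the case where $\mathcal X$ is a convergent sequence. Kardaras (2014) treats convex solid sets of random variables, and Gao et al. (2019) show that for general convex sets local convexity need not yield a single $Q$. In our setting we obtain a single $Q$ by showing that the obstruction is a Choquet capacity.

Section 2 fixes the framework and Section 3 introduces the capacity. Section 4 builds kernels from random fields. Section 5 proves that all continuous kernels arise in this way, which is our main result, Theorem 9. Section 6 treats probability measures, and Section 7 gives a criterion free of random fields. Appendix A shows that the conditions are sharp.

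## 2. Notations and Framework: Measures and Random Fields

### 2.1 Measures and the Weak Topology

Throughout, $\mathcal X$ is a nonempty Hausdorff space, $M=M_+^b(\mathcal X)$, $|\mu|=\mu(\mathcal X)$ and $\mu[f]=\int f\,d\mu$. We write $M^1$ for the probability measures in $M$, $\mathrm{Mol}$ for the molecular (finitely supported) measures, and $\mathrm{Dis}$ for the discrete measures, that is, those carried by a countable set. The bounded continuous functions form the space $C^b(\mathcal X)$.

We use the same weak topology as Cuturi et al. (2005). A net $\mu_\alpha$ converges to $\mu$ if $|\mu_\alpha|\to|\mu|$ and $\liminf\mu_\alpha(G)\ge\mu(G)$ for all open $G$. Equivalently, $\limsup\mu_\alpha[u]\le\mu[u]$ for every bounded upper semicontinuous (u.s.c.) function $u$ (Berg et al., 1984, Theorem 2.3.1). Addition, scaling and $x\mapsto\delta_x$ are continuous, and convergence in total variation implies weak convergence. Continuity on $M$ means weak continuity unless stated otherwise.

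A real function $\varphi$ on $M$ or $\mathrm{Dis}$ is p.d. if the kernel $\varphi(\mu+\nu)$ is p.d., or equivalently if $\varphi(\frac{\mu+\nu}2)$ is. Since $\varphi(\mu)^2\le\varphi(0)\varphi(2\mu)$, a nonzero p.d. function can be normalized so that $\varphi(0)=1$.

### 2.2 Random Fields and Their Integrals

On a probability space $(\Omega,\mathcal F,P)$, let $L^0$ be the space of real random variables with convergence in probability, metrized by $\|\xi\|_0=E[|\xi|\wedge1]$. The theorems of Lebesgue, Vitali and Scheffé, stated for convergence in probability, are continuity statements on metric spaces. We therefore use them for nets as well.

**Definition 1** *A **field** is a continuous map $Z:\mathcal X\to L^0$. A **weight** is a random variable $g$ with $0<g\le1$ a.s. A field is **regular on** $S\subset\mathcal X$ if, for some weight $g$,*
$$\sup_{x\in\mathcal X}E[g|Z_x|]<\infty\qquad\text{and}\qquad\lim_{y\to x}E[g|Z_y-Z_x|]=0\ \text{ for all }x\in S,$$
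*where $y$ ranges over $\mathcal X$. It is **integrable** if the first condition holds for some weight.*

Regularity on $S$ says that, for some probability $Q\sim P$, the map $Z:\mathcal X\to L^1(Q)$ is bounded, and continuous at each point of $S$. It depends only on the law of $Z$. Indeed $g$ can be replaced by $E[g\mid\sigma(Z)]$, which is a Borel function of countably many $Z_x$.

We integrate fields through the classical construction of a measurable version. Let $S$ be a Borel set such that $Z(S)$ has a dense sequence $(\xi_i)$. For $x\in S$, let $i_k(x)$ be the least $i$ with $\|Z_x-\xi_i\|_0<2^{-k}$. The maps $i_k$ are Borel, and $\xi_{i_k(x)}\to Z_x$ a.s. Taking this limit where it exists and $0$ elsewhere gives a jointly measurable $\tilde Z$ with $\tilde Z(x,\cdot)=Z_x$ a.s. for every $x\in S$.

Every $\mu\in M$ is carried by a $\sigma$-compact set $S$, and $Z(S)$ is then separable. For an integrable field we put
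$$\mu[Z]=\int\tilde Z(x,\cdot)\,d\mu(x).$$
By Fubini's theorem this integral converges absolutely a.s. and does not depend on the version. It is linear in $Z$, additive and positively homogeneous in $\mu$, and $\delta_x[Z]=Z_x$.

We use the truncations and tails
$$Z^n_x=\max(-n,\min(Z_x,n)),\qquad T^n_x=|Z_x-Z^n_x|=(|Z_x|-n)^+.$$
Finally, $\limsup_{y\to x}$ denotes $\inf_U\sup_{y\in U}$ over the neighbourhoods $U$ of $x$. It always produces a u.s.c. function of $x$.

## 3. A Capacity Associated with a Random Field

In this section we show that regularity passes from compact sets to much larger ones. A subset of $\mathcal X$ is *K-analytic* if it is the image of $\mathbb N^{\mathbb N}$ under an upper semicontinuous compact-valued map. Polish, Souslin and $\sigma$-compact spaces are K-analytic, and K-analytic spaces are Lindelöf (Fremlin, 2003, §422).

We use Choquet's capacitability theorem in the following form (Fremlin, 2003, 432J–432K). Let $c$ be a monotone nonnegative function on all subsets of a Hausdorff space. Suppose that $c$ is continuous along increasing sequences, and that $c(K)=\inf\{c(U):U\supset K\text{ open}\}$ for compact $K$. Then $c(A)=\sup\{c(K):K\subset A\text{ compact}\}$ for every K-analytic set $A$.

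Let $Z$ be an integrable field, and fix a weight $g_0$ with $E[g_0|Z_x|]\le\frac12$ for all $x$. For a bounded random variable $h\ge0$ and a set $S\subset\mathcal X$, define
$$d_h(x)=\limsup_{y\to x}E[g_0h|Z_y-Z_x|],\qquad c(S)=\inf_{0\le h\le1}\Big\{E[1-h]+\sup_{x\in S}d_h(x)\Big\},$$
with $\sup\emptyset=0$. The map $h\mapsto d_h(x)$ is monotone and sublinear, and $d_h\le\|h\|_\infty$. From $\big||Z_y-Z_x|-T^n_y\big|\le|Z^n_y-Z^n_x|+T^n_x$ and $E[g_0T^n_x]\to0$ we get
$$d_h(x)=\inf_n\ \limsup_{y\to x}E[g_0hT^n_y].\tag{2}$$
In particular $d_h$ is u.s.c.

**Proposition 2** *An integrable field is regular on $S$ if and only if $c(S)=0$. A field that is regular on every compact set is regular on every K-analytic set.*

**Proof** If $Z$ is regular on $S$ with weight $g$, then $h=1\wedge kg$ has $d_h=0$ on $S$, and $E[1-h]\to0$ as $k\to\infty$. Hence $c(S)=0$.

Conversely, suppose $c(S)=0$. Choose $h_k$ with $E[1-h_k]+\sup_Sd_{h_k}\le2^{-k}$ and set $\bar h_j=\inf_{k\ge j}h_k$. Then $d_{\bar h_j}=0$ on $S$ and $E[1-\bar h_j]\le2^{1-j}$. Thus $h=\sum_{j\ge1}2^{-j}\bar h_j$ is a weight. Splitting this sum after $J$ terms shows that $d_h\le2^{-J}$ on $S$ for every $J$. So $Z$ is regular on $S$ with weight $g_0h$.

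For the second assertion we check the hypotheses of Choquet's theorem. Monotonicity is clear. For each $h$ and $\varepsilon>0$, the set $\{d_h<\sup_Kd_h+\varepsilon\}$ is open and contains $K$, which gives the condition on compact sets.

Now let $S_n\uparrow S\ne\emptyset$ and $\gamma=\sup_nc(S_n)$. Choose $0\le h_n\le1$ with
$$E[1-h_n]+d_{h_n}(x)\le\gamma+1/n\qquad(x\in S_n).$$
By sublinearity, this inequality persists when $h_n$ is replaced by a convex combination of $h_n,h_{n+1},\dots$. By weak compactness in $L^2$ and Mazur's lemma, we may therefore assume that $h_n\to h$ a.s.

Egorov's theorem gives an event $A$ with $P(A^c)\le\varepsilon$ and $\varepsilon_n=\sup_A|h_n-h|\to0$. Since $h1_A\le h_n+\varepsilon_n$, we have $d_{h1_A}\le d_{h_n}+\varepsilon_n$. For every $x\in S$ it follows that
$$E[1-h1_A]+d_{h1_A}(x)\le\varepsilon+\liminf_n\big(E[1-h_n]+d_{h_n}(x)\big)\le\varepsilon+\gamma.$$
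Hence $c(S)=\gamma$, and Choquet's theorem applies. ■

## 4. Semigroup Kernels Generated by Random Fields

We first study the integral $\mu[Z]$ as a function of $\mu$, and then its exponential.

**Proposition 3** *Let $Z$ be regular on a Borel set $S$ with weight $g$, and let $\mu\in M$ be carried by $S$. Then $E\big[g|\nu[Z]-\mu[Z]|\big]\to0$ as $\nu\to\mu$ in $M$. In particular $\nu[Z]\to\mu[Z]$ in probability.*

**Proof** The field $Z^n$ is bounded and continuous in $L^2$. Given $\varepsilon>0$, choose a compact $K$ with $\mu(K^c)\le\varepsilon$. Since $Z^n(K)$ is compact in $L^2$, there is an orthogonal projection $\Pi$ of finite rank such that $r(x)=\|Z^n_x-\Pi Z^n_x\|_2\le\varepsilon$ on $K$.

The function $r$ and the coordinates of $\Pi Z^n$ belong to $C^b(\mathcal X)$. Thus $\nu\mapsto\nu[\Pi Z^n]$ is continuous in $L^2$, while $\|\nu[Z^n]-\nu[\Pi Z^n]\|_2\le\nu[r]$. Therefore
$$\limsup_{\nu\to\mu}\|\nu[Z^n]-\mu[Z^n]\|_2\le2\mu[r]\le2\varepsilon(|\mu|+n),$$
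and so $\nu[Z^n]\to\mu[Z^n]$ in $L^2$.

Next put $u_n(x)=\limsup_{y\to x}E[gT^n_y]$. These functions are u.s.c. and uniformly bounded. They satisfy $u_n(x)\ge E[gT^n_x]$, with equality on $S$ because $|T^n_y-T^n_x|\le|Z_y-Z_x|$. Hence $\mu[u_n]\to0$ by dominated convergence. Since $E\big[g|\nu[Z]-\nu[Z^n]|\big]\le\nu[u_n]$ for all $\nu$,
$$\limsup_{\nu\to\mu}E\big[g|\nu[Z]-\mu[Z]|\big]\le2\mu[u_n].$$
Letting $n\to\infty$ concludes the proof. ■

Write $m_t(x)=Ee^{tZ_x}$. Our moment condition is:

**(E)** $m_t$ is locally bounded for every $t>0$, and $m_\tau$ is bounded for some $\tau>0$.

**Proposition 4** *Let $Z$ be an integrable field satisfying (E). Then $\varphi_Z(\mu)=Ee^{\mu[Z]}$ is finite and p.d. on $M$. It is continuous at every measure carried by a Borel set on which $Z$ is regular.*

**Proof** If $\lambda$ is carried by $B$ and $|\lambda|\le t$, Jensen's inequality gives $e^{\lambda[Z]}\le1+t^{-1}\int e^{t\tilde Z(x,\cdot)}d\lambda(x)$. Hence
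$$Ee^{\lambda[Z]}\le1+\sup_Bm_t.\tag{3}$$

Fix $\mu$ and put $t=4|\mu|+4$. Choose a compact $K$ with $\mu(K^c)<\tau/4$, and an open $U\supset K$ on which $m_t$ is bounded. The measures $\nu$ with $|\nu|<|\mu|+1$ and $\nu(U^c)<\tau/4$ form a neighbourhood of $\mu$. For such $\nu$, the Cauchy–Schwarz inequality and (3), applied to $4\nu|_U$ and $4\nu|_{U^c}$, give
$$\big(Ee^{2\nu[Z]}\big)^2\le\big(1+\sup_Um_t\big)\big(1+\sup_{\mathcal X}m_\tau\big).$$
So $\varphi_Z$ is finite, and the variables $e^{\nu[Z]}$ are uniformly integrable near $\mu$. Continuity follows from Proposition 3 and Vitali's theorem. Finally,
$$\sum_{i,j}c_ic_j\varphi_Z(\mu_i+\mu_j)=E\Big(\sum_ic_ie^{\mu_i[Z]}\Big)^2\ge0.\qquad■$$

The example in Appendix A of Cuturi et al. (2005) corresponds to $Z_x=1_{\{x\le\theta\}}$ with $\theta$ uniform on $[0,1]$. Its paths jump, but $E|Z_x-Z_y|=|x-y|$.

As a second example, take a centred Gaussian field with bounded continuous covariance $\kappa\ne0$. It gives the continuous p.d. function $\exp(\frac12\iint\kappa\,d\mu\,d\mu)$. This function equals $e^{n^2\kappa(x,x)/2}$ at $n\delta_x$, so it is not exponentially bounded and lies outside their representation.

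## 5. Integral Representation of Continuous Positive Definite Functions

We now prove the converse. We first write $\varphi=Ee^L$ for a random linear functional $L$, and then determine the structure of $L$.

### 5.1 From Positive Definite Functions to Linear Functionals

We rely on the multivariate form of Widder's theorem (Shucker, 1984, Theorem 5). If $f$ is continuous on a nonempty open convex subset of $\mathbb R^n$ and the kernel $f(\frac{s+t}2)$ is p.d., then $f(t)=\int e^{t\cdot z}d\pi(z)$ for a unique positive measure $\pi$ on $\mathbb R^n$. The next lemma is essentially the algebraic representation of Glöckner (2003). We include a proof in the form we need.

**Lemma 5** *Let $C\subset M$ be convex with $0\in C$. Let $\varphi:C\to\mathbb R$ be continuous in total variation, with $\varphi(0)=1$ and $\varphi(\frac{\mu+\nu}2)$ a p.d. kernel. Then, on some probability space, there is an affine map $L:C\to L^0$ with $L(0)=0$, $\varphi(\mu)=Ee^{L(\mu)}$ and*
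$$E\big(e^{L(\mu)/2}-e^{L(\nu)/2}\big)^2=\varphi(\mu)+\varphi(\nu)-2\varphi\big(\tfrac{\mu+\nu}2\big).\tag{4}$$
*If $\varphi$ is weakly continuous, so is $L$.*

**Proof** For $\mu_1,\dots,\mu_n\in C$, consider $f(t)=\varphi(\sum t_i\mu_i)$ on the simplex $\Delta=\{t_i\ge0,\ \sum t_i\le1\}$. Widder's theorem represents $f$ by a measure $\pi$ on the interior of $\Delta$.

Let $t\in\Delta$, let $s$ be an interior point, and put $t_\varepsilon=(1-\varepsilon)t+\varepsilon s$. Fatou's lemma gives $\int e^{t\cdot z}d\pi\le f(t)$. Since $e^{t_\varepsilon\cdot z}\le e^{t\cdot z}+e^{s\cdot z}$, dominated convergence then gives equality. The representation thus holds on all of $\Delta$, and $\pi$ is a probability.

By uniqueness of Laplace transforms these probabilities are consistent. Kolmogorov's theorem yields variables $L(\mu)$, $\mu\in C$, such that
$$E\exp\sum t_iL(\mu_i)=\varphi\Big(\sum t_i\mu_i\Big)\qquad(t\in\Delta).$$
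Put $\mu=\sum t_i\mu_i$ and $A=\sum t_iL(\mu_i)$. Expanding the square shows that $E(e^{A/2}-e^{L(\nu)/2})^2$ equals the right side of (4). Taking $\nu=\mu$ gives $A=L(\mu)$. Hence $L$ is affine, $L(0)=0$, and (4) holds. The last assertion follows from (4). ■

### 5.2 The Structure of Continuous Linear Functionals

We need two lemmas. The first is the standard minimax argument behind change-of-measure theorems such as those of Nikishin (1970) and Brannath and Schachermayer (1999).

**Lemma 6** *Let $a,\varepsilon>0$, and let $\mathcal Y$ be a family of nonnegative random variables whose convex combinations $V$ all satisfy $P(V>a)\le\varepsilon$. Then there is $0\le h\le1$ with $Eh\ge1-\varepsilon$ and $E[hY]\le a$ for all $Y\in\mathcal Y$.*

**Proof** The set $\mathcal H=\{0\le h\le1:Eh\ge1-\varepsilon\}$ is convex and weakly compact in $L^2$. Let $\mathcal V$ be the convex hull of the variables $Y\wedge k$, with $Y\in\mathcal Y$ and $k\in\mathbb N$. For $V\in\mathcal V$ we have $1_{\{V\le a\}}\in\mathcal H$, so $\min_{h\in\mathcal H}E[hV]\le a$. The minimax theorem (Sion, 1958), applied to this bilinear form, gives one $h\in\mathcal H$ with $E[hV]\le a$ for all $V\in\mathcal V$. Let $k\to\infty$. ■

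The second lemma is a compactness criterion of the kind studied by Topsøe (1970).

**Lemma 7** *Let $K$ be compact, and let $(\mu_\alpha)$ be a net of molecular probability measures. Suppose that every open $U\supset K$ eventually carries $\mu_\alpha$. Then a subnet converges in $M$.*

**Proof** Let $\beta$ be the compact space of ultrafilters on the set $\mathcal X$, with clopen sets $\hat B=\{p:B\in p\}$. View the $\mu_\alpha$ as measures on the principal ultrafilters. A subnet converges to a Radon probability $\lambda$ on $\beta$. Along it, $\mu_\alpha(B)\to\lambda(\hat B)$ for every $B\subset\mathcal X$.

For compact $C\subset\mathcal X$, the closed set $F(C)=\bigcap\{\hat U:U\supset C\text{ open}\}$ consists of the ultrafilters converging to a point of $C$. The complement of $F(K)$ is a union of open $\lambda$-null sets, so $\lambda(F(K))=1$.

The limit map $\ell:F(K)\to K$ is well defined because $\mathcal X$ is Hausdorff. It is continuous because $\ell^{-1}(C)=F(C)$ for closed $C\subset K$. Hence the image $\mu$ of $\lambda$ under $\ell$ belongs to $M^1$. For open $G$ we have $\ell^{-1}(G)\subset\hat G$, so $\mu(G)\le\lambda(\hat G)=\lim\mu_\alpha(G)$. This is weak convergence. ■

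**Proposition 8** *Let $L:M\to L^0$ be additive, positively homogeneous and continuous. Put $Z_x=L(\delta_x)$ and assume that $\sup_xE(Z_x^+)^2<\infty$. Then the field $Z$ is regular on every compact set, and $L(\mu)=\mu[Z]$ for all $\mu\in M$.*

**Proof** *Step 1: $Z$ is integrable.* Every neighbourhood of $0$ in $M$ contains all measures of small enough mass. By continuity and homogeneity, $L(M^1)$ is therefore bounded in probability.

For a molecular probability $\mu$ we have $\mu[|Z|]=2\mu[Z^+]-L(\mu)$, and the variables $\mu[Z^+]$ are bounded in $L^2$. So the convex hull of the $|Z_x|$ is bounded in probability. Lemma 6 gives $0\le h_k\le1$ and constants $a_k$ with $Eh_k\ge1-1/k$ and $\sup_xE[h_k|Z_x|]\le a_k$. The weight $\sum_{k\ge1}2^{-k}h_k/(1+a_k)$ shows that $Z$ is integrable.

*Step 2: $L(\mu)=\mu[Z]$.* We may assume $|\mu|=1$. Take a $\sigma$-compact set $S$ carrying $\mu$ and a version $\tilde Z$ on $S$. Draw $x_1,x_2,\dots\in S$ independently with law $\mu$, and put $\hat\mu_n=\frac1n\sum_{i\le n}\delta_{x_i}$.

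For almost every $\omega$ the function $\tilde Z(\cdot,\omega)$ is $\mu$-integrable. By the strong law of large numbers and Fubini's theorem, almost every sample satisfies
$$L(\hat\mu_n)=\frac1n\sum_{i\le n}\tilde Z(x_i,\cdot)\longrightarrow\mu[Z]\qquad P\text{-a.s.}$$
A basic neighbourhood $N$ of $\mu$ constrains the masses of finitely many open sets. By the strong law again, almost every sample has $\hat\mu_n\in N$ eventually. Thus $\mu[Z]$ lies in the closure of $L(N)$ for every such $N$. Continuity gives $\mu[Z]=L(\mu)$.

*Step 3: the tails are uniformly small near a compact set.* The fields $Z^+$ and $|Z^n|$ are bounded in $L^2$, hence regular on $\mathcal X$ with weight $1$. By Proposition 3 and Step 2,
$$\mu\mapsto\mu[T^n]=2\mu[Z^+]-L(\mu)-\mu[|Z^n|]$$
is continuous from $M$ to $L^0$. Moreover $\mu[T^n]\downarrow0$ a.s. for each $\mu$.

Fix a nonempty compact $K$ and $0<\varepsilon<1$. We claim that there are an open $U\supset K$ and an integer $n$ such that
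$$\|\mu[T^n]\|_0\le\varepsilon^2\quad\text{for all molecular probabilities }\mu\text{ carried by }U.\tag{5}$$
If not, choose a counterexample $\mu_{U,n}$ for every pair $(U,n)$, and direct the pairs by decreasing $U$ and increasing $n$. By Lemma 7 a subnet converges to some $\mu$. For fixed $k$ and $n\ge k$ we have $\|\mu_{U,n}[T^k]\|_0>\varepsilon^2$. By continuity $\|\mu[T^k]\|_0\ge\varepsilon^2$ for all $k$, a contradiction.

*Step 4: regularity.* By (5), every convex combination $V$ of the variables $T^n_y$, $y\in U$, satisfies $P(V>\varepsilon)\le\varepsilon$. Lemma 6 gives $0\le h\le1$ with $E[1-h]\le\varepsilon$ and $E[hT^n_y]\le\varepsilon$ on $U$. By (2), $d_h\le\varepsilon$ on $K$, so $c(K)\le2\varepsilon$. Since $\varepsilon$ is arbitrary, Proposition 2 shows that $Z$ is regular on $K$. ■

### 5.3 The Representation Theorem

**Theorem 9** *Let $\mathcal X$ be a Hausdorff space and let $\varphi:M_+^b(\mathcal X)\to\mathbb R$ satisfy $\varphi(0)=1$. The following are equivalent.*

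*(i) $\varphi$ is continuous and p.d.*

*(ii) $\varphi(\mu)=Ee^{\mu[Z]}$ for all $\mu$, where $Z$ is a field that satisfies (E) and is regular on every compact set.*

*The law of $Z$ is determined by $\varphi$. If $\mathcal X$ is K-analytic, these conditions are also equivalent to:*

*(iii) $\varphi(\mu)=Ee^{\mu[Z]}$ for all $\mu$, where $Z$ satisfies (E) and is a bounded continuous map from $\mathcal X$ to $L^1(Q)$ for some probability $Q\sim P$.*

**Proof** Assume (ii). By Proposition 2, $Z$ is regular on every $\sigma$-compact set. Every measure in $M$ is carried by such a set, so Proposition 4 gives (i).

Assume (i). Lemma 5 with $C=M$ gives a continuous, additive and positively homogeneous $L$ with $\varphi=Ee^L$. Put $Z_x=L(\delta_x)$. Then $m_t(x)=\varphi(t\delta_x)$ is continuous in $x$, and it is bounded for small $t$ because $\varphi$ is continuous at $0$. So (E) holds, and in particular $Z^+$ is bounded in $L^2$. Proposition 8 gives (ii).

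The function $t\mapsto\varphi(\sum t_i\delta_{x_i})$ is the Laplace transform of $(Z_{x_1},\dots,Z_{x_n})$ on $(0,\infty)^n$. It determines the law of this vector, which proves uniqueness. Finally, (ii) and (iii) are equivalent on a K-analytic space by Proposition 2. ■

For bounded functions, the theorem identifies the semicharacters that must be added to the continuous ones, and the mixtures that are allowed. For a Borel function $f\le0$, the map $\rho_f(\mu)=e^{\mu[f]}$ is a bounded semicharacter, with the convention $e^{-\infty}=0$.

**Corollary 10** *Let $\mathcal X$ be K-analytic. The bounded continuous p.d. functions with $\varphi(0)=1$ are exactly the mixtures*
$$\varphi(\mu)=\int_\Omega\rho_{f(\cdot,\omega)}(\mu)\,dP(\omega),$$
*where $f:\mathcal X\times\Omega\to(-\infty,0]$ is jointly measurable and $x\mapsto f(x,\cdot)$ is bounded and continuous in $L^1(Q)$ for some $Q\sim P$.*

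**Proof** Such a mixture is bounded by $1$ and satisfies (iii). Conversely, if $\varphi$ is bounded then $\sup_{t>0}Ee^{tZ_x}<\infty$, so $Z_x\le0$ a.s. The set $Z(\mathcal X)$ is a Lindelöf metric space, hence separable. Thus one version $\tilde Z$ serves on all of $\mathcal X$, and we take $f=\min(\tilde Z,0)$. ■

## 6. Kernels on Probability Measures

The kernels used in practice often have the form $\psi(\frac{\mu+\nu}2)$ with $\psi$ defined only on $M^1$. The same tools describe the bounded continuous ones. Boundedness is automatic when $\mathcal X$ is compact.

**Theorem 11** *Let $\psi:M^1\to\mathbb R$ be nonzero. Then $\psi$ is bounded and continuous, with $\psi(\frac{\mu+\nu}2)$ a p.d. kernel, if and only if $\psi(\mu)=Ee^{\mu[Z]}$ for a field $Z$ that is regular on every compact set and satisfies $m_1\in C^b(\mathcal X)$.*

**Proof** Let $Z$ be such a field. By Scheffé's theorem, the field $e^Z$ is regular on $\mathcal X$ with weight $1$. By Propositions 2 and 3, $\mu\mapsto\mu[e^Z]$ is continuous in $L^1$ and $\mu\mapsto\mu[Z]$ is continuous in $L^0$. On $M^1$, Jensen's inequality gives $0\le e^{\mu[Z]}\le\mu[e^Z]$. So $\psi$ is bounded, and it is continuous by dominated convergence with $L^1$-convergent majorants. The kernel equals $E[e^{\mu[Z]/2}e^{\nu[Z]/2}]$, hence is p.d.

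Conversely, fix $x_0$ and put $a=\psi(\delta_{x_0})\ge0$. If $a=0$, the inequality $\psi(\frac{\mu+\nu}2)^2\le\psi(\mu)\psi(\nu)$ gives $\psi(2^{-n}\delta_{x_0}+(1-2^{-n})\mu)=0$ by induction on $n$. Continuity would then force $\psi=0$. So $a>0$.

Apply Lemma 5 to $C=\{|\mu|\le1\}$ and
$$\varphi(\mu)=a^{-1}\psi\big(\mu+(1-|\mu|)\delta_{x_0}\big).$$
Extend the resulting map to $M$ by homogeneity and add $|\mu|\log a$. This yields a continuous, additive and positively homogeneous $L$ with $\psi=Ee^L$ on $M^1$. For $Z_x=L(\delta_x)$, the function $m_1(x)=\psi(\delta_x)$ belongs to $C^b(\mathcal X)$. Hence $Z^+$ is bounded in $L^2$, and Proposition 8 applies. ■

The kernelized inverse generalized variance of Cuturi et al. (2005, Theorem 7) is an instance, by a variant of their Gaussian integral. Let $\kappa$ be a bounded continuous p.d. kernel and $\eta>0$. Let $G$ be a centred Gaussian field with covariance $\kappa/\eta$, and $N$ an independent standard normal variable. The field $Z=NG-G^2/2$ is bounded and continuous in $L^1$, and $m_1=1$.

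For a molecular probability $\mu$ with centred Gram matrix $\tilde{\mathcal K}$ and diagonal weight matrix $\Delta$, integrating first in $N$ gives
$$Ee^{\mu[Z]}=E\exp\Big(-\tfrac12\big(\mu[G^2]-\mu[G]^2\big)\Big)=\det\Big(I+\tfrac1\eta\tilde{\mathcal K}\Delta\Big)^{-1/2}.$$
The sum of two independent copies of $Z$ therefore represents their kernel and extends it continuously to $M^1$.

## 7. Characterization through the First Variation

The probability $Q$ in Theorem 9 is not specified. We now show that it can be taken proportional to $e^{\nu[Z]}P$ for a discrete measure $\nu$. The change of probability then amounts to translating $\varphi$ by $\nu$, and the criterion can be stated in terms of $\varphi$ alone. Define the first variation
$$D_\nu\varphi(x)=\lim_{t\downarrow0}\frac{\varphi(\nu+t\delta_x)-\varphi(\nu)}t.$$

**Theorem 12** *Let $\varphi$ be p.d. on $\mathrm{Dis}$ and continuous in total variation, with $\varphi(0)=1$. Then $\varphi$ extends to a weakly continuous p.d. function on $M$ if and only if both of the following hold.*

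*(a) $(x,y)\mapsto\varphi(t\delta_x+t\delta_y)$ is continuous for every $t>0$.*

*(b) For every compact $K$ there is $\nu\in\mathrm{Dis}$ such that $D_\nu\varphi$ is bounded on $\mathcal X$ and continuous at each point of $K$.*

*If $\mathcal X$ is K-analytic, (b) may be replaced by the condition that $D_\nu\varphi\in C^b(\mathcal X)$ for one $\nu\in\mathrm{Dis}$. In both cases $\nu$ can be chosen with arbitrarily small mass.*

**Proof** *Sufficiency.* Take $L$ from Lemma 5 with $C=\mathrm{Dis}$, and put $Z_x=L(\delta_x)$. Since $(e^{tz}-1)/t$ decreases to $z$ as $t\downarrow0$, monotone convergence gives
$$D_\nu\varphi(x)=E[e^{L(\nu)}Z_x]\in[-\infty,\infty).\tag{6}$$
By (a) and (4), $Z$ is a field. By (a) and continuity at $0$ in total variation, it satisfies (E). Thus $Z^+$ is bounded in $L^4$, hence bounded and continuous in $L^2$. As $e^{L(\nu)}\in L^2$, we obtain
$$\big(x\mapsto E[e^{L(\nu)}Z_x^+]\big)\in C^b(\mathcal X).\tag{7}$$

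Take $K$ and $\nu$ as in (b). By (6) and (7), $E[e^{L(\nu)}|Z_x|]$ is bounded, and continuous at the points of $K$. Scheffé's theorem shows that $Z$ is regular on $K$ with weight $1\wedge e^{L(\nu)}$. By Theorem 9, $\varphi_Z$ is continuous and p.d. It agrees with $\varphi$ on $\mathrm{Mol}$, and hence on $\mathrm{Dis}$ by density in total variation.

*Necessity.* Condition (a) is clear. Write the extension as $\varphi_Z$ by Theorem 9. Then (6) and (7) hold with $L(\nu)=\nu[Z]$. Let $Z$ be regular on a set $S$ with weight $g$, and let $0<r\le\tau/2$. It suffices to find $\nu\in\mathrm{Dis}$ with $|\nu|\le r$ such that $E[e^{\nu[Z]}Z_x^-]$ is bounded, and continuous at the points of $S$. We then take $S=K$, or $S=\mathcal X$ in the K-analytic case.

For $k\ge1$, let $n_k(x)$ be the least integer $n\ge0$ with $E[g(Z_x^--n)^+]<1/k$. If $x\in S$, then $n_k(y)\le n_k(x)$ for $y$ near $x$. Set
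$$Y^k_x=\max\big\{(Z_x^--n_k(x))^+,\ Z_x^-/k\big\}.$$
Then $0\le Y^k_x\le Z_x^-$ and $\sup_xE[gY^k_x]\to0$. For discrete $\nu$, the expression $\nu[Y^k]$ is simply a series.

The set $B=\{\nu\in\mathrm{Dis}:|\nu|\le r\}$ is complete for the total variation norm. On it define
$$H_k(\nu)=E\big[e^{\nu[Z^+]}\big(1-e^{-\nu[Y^k]}\big)\big].$$
By (3) applied to $Z^+$, the variables $e^{\nu[Z^+]}$, $\nu\in B$, are bounded in $L^2$. The maps $\nu\mapsto\nu[Z^+]$ and $\nu\mapsto\nu[Y^k]$ are Lipschitz from $B$ to $L^1(gP)$. Hence $H_k$ is continuous on $B$. Also $\nu[Y^k]\to0$ in probability uniformly on $B$, so $\sup_BH_k\to0$ by the Cauchy–Schwarz inequality.

Choose $k_j$ with $\sup_BH_{k_j}\le4^{-j}r/2$, and put $H=\sum_{j\ge1}2^jH_{k_j}$. This function is continuous, $0\le H\le r/2$, and $H(0)=0$. The variational principle of Ekeland (1974) applies to a bounded continuous function on a complete metric space. Started at $0$, it gives $\nu\in B$ such that
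$$|\nu|\le H(\nu)-H(0),\qquad H(\nu')\le H(\nu)+\|\nu'-\nu\|\quad(\nu'\in B).$$
In particular $|\nu|\le r/2$, so $H(\nu+t\delta_x)-H(\nu)\le t$ for all $x$ and $0<t\le r/2$.

On the other hand, $e^{tZ_x^+}\ge1$ and $Z^+-Y^k\ge Z$ imply
$$H_k(\nu+t\delta_x)-H_k(\nu)\ge E\big[e^{\nu[Z]}\big(1-e^{-tY^k_x}\big)\big]\ge0.$$
Dividing by $t$ and letting $t\downarrow0$ gives
$$E\big[e^{\nu[Z]}Y^{k_j}_x\big]\le2^{-j}\qquad(x\in\mathcal X,\ j\ge1).\tag{8}$$

With $j=1$, this bounds $E[e^{\nu[Z]}Z_x^-]$ by $k_1/2$. Now fix $x\in S$ and $j$, and put $n=n_{k_j}(x)$. For $y$ near $x$ we have $(Z_y^--n)^+\le Y_y^{k_j}$. By (8), $E[e^{\nu[Z]}Z_y^-]$ is then within $2^{-j}$ of the continuous function $y\mapsto E[e^{\nu[Z]}(Z_y^-\wedge n)]$. Since $j$ is arbitrary, it is continuous at $x$. ■

The theorem also applies, after normalization, to the translates $\varphi(\mu+\cdot)$. Hence, on a K-analytic space, every continuous p.d. function has a first variation in $C^b(\mathcal X)$ at a set of measures that is dense in $M$ for total variation.

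## 8. Conclusion

Normalized continuous semigroup kernels on $M_+^b(\mathcal X)$ correspond bijectively to the laws of the random fields described in Theorem 9. Designing such a kernel therefore means choosing a random field on the components, whose paths need not be continuous. On Polish spaces, the existence of a continuous extension can also be read from two-point measures and a single first variation. We have not treated unbounded kernels defined only on probability measures over a noncompact space, nor kernels that fail to be weakly continuous.

## Appendix A: Examples Showing that the Conditions Are Sharp

Let $\Omega=\mathbb T=\mathbb R/\mathbb Z$ with Lebesgue measure. For $B\subset\mathbb T$, let $\mathcal X_B=(B\times\{0\})\cup(\mathbb T\times(0,1])$, which is homeomorphic to a subset of the plane. Define
$$Z_{(s,r)}=-\tfrac1r1_{[s,s+r]}\quad(r>0),\qquad Z_{(s,0)}=0.$$
This is a continuous-parameter form of the familiar moving spike; compare Kardaras and Žitković (2013, Example 1.2). It is a nonpositive field bounded in $L^1$, so $\varphi_Z$ is bounded and p.d.

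**Proposition 13** *This field is regular on $S\subset\mathcal X_B$ if and only if $S_0=\{s:(s,0)\in S\}$ is Lebesgue null.*

**Proof** If $Z$ is regular on $S$ with weight $g$, then $\frac1r\int_s^{s+r}g\to0$ as $r\to0$ for $s\in S_0$. By Lebesgue's differentiation theorem this average tends to $g(s)>0$ for almost every $s$. Hence $S_0$ is null.

Conversely, let $O\supset S_0$ be open with measure at most $\varepsilon$, and put $h=1_{O^c}$. For $s\in S_0$ and $y$ near $(s,0)$ we have $hZ_y=0$. At points with $r>0$ the field is continuous in $L^1$. So $d_h=0$ on $S$ and $c(S)\le\varepsilon$. Proposition 2 concludes the proof. ■

**Compact sets cannot be replaced by countable sets.** Take $B=\mathbb T$, so that $\mathcal X_B$ is compact. The field is regular on every countable set, so $\varphi_Z$ is continuous at every discrete measure by Proposition 4. It is not regular on $\mathcal X_B$. Since the values on $\mathrm{Mol}$ determine the law of the field, Theorem 9 shows that no continuous p.d. function agrees with $\varphi_Z$ on $\mathrm{Mol}$. In particular, condition (b) of Theorem 12 cannot be dropped.

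**K-analyticity cannot be dropped from (iii).** Take for $B$ a Vitali set. Its compact subsets are null, so $Z$ is regular on every compact subset of $\mathcal X_B$ and $\varphi_Z$ is continuous. But $B$ is not null, so no single $Q$ works on $\mathcal X_B$.

**The exponent 1 cannot be raised.** Take $\mathcal X=\Omega=\mathbb T$ and $Z_x(\omega)=-f(\omega-x)$, where $f\ge0$ lies in $L^1$ but in no $L^p$ with $p>1$. Translation is continuous in $L^1$, so $\varphi_Z$ is bounded, continuous and p.d. For every $Q\sim P$ and $p>1$, Fubini's theorem gives $\int E_Q|Z_x|^p\,dx=\int f^p=\infty$. Hence $Z$ is not bounded in $L^p(Q)$.

**The change of probability cannot be omitted.** The function $\varphi(\mu)=e^{-\sqrt{|\mu|}}$ is represented by $Z_x=-\xi$, where $\xi$ is a positive $\frac12$-stable variable. This field is regular on $\mathcal X$ with weight $1/(1+\xi)$, but $E|Z_x|=\infty$.
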